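# A Short Proof of the Perfect-Match Theorem for Domain Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal matching trains a classifier while penalizing differences between representations of the same object in different domains. The main theorem of Mahajan, Tople and Sharma (2021) says that, with infinite data and a suitable penalty weight, the optimal causal classifier minimizes this objective. Their argument classifies the representations with zero penalty, solves a constrained problem, and introduces a Lagrange multiplier. We replace these steps with one comparison: the causal model minimizes every term of the objective at once. The proof uses a pointwise inequality and the law of large numbers. It works for every penalty weight and drops the hypothesis that domain-dependent features are random. The minimizing classifier is unique on the training domains, and we determine when this uniqueness extends to an unseen domain.

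## 1. Introduction

In domain generalization, a classifier is trained on a few distributions and evaluated on others. One approach uses inputs that show the same *object* in different domains, such as two rotations of one image, and asks that they receive the same representation. Mahajan et al. (2021) justify this approach in a structural causal model (SCM) where the object determines the causal features $X_C$, and these generate the label. Their Theorem 1, the *perfect-match theorem*, has two parts. First, the optimal representation $X_C$ satisfies the matching condition. Second, for some weight $\lambda$, the optimal classifier $f^*$ minimizes

$$\text{classification loss}+\lambda\cdot\text{matching penalty}$$

in the limit of infinite data.

In this work, we prove the theorem without studying which other representations satisfy the matching condition. Two inputs from one object have the same $X_C$, so $X_C$ has zero penalty. The label is computed from $X_C$ and independent noise, so no function of the whole input predicts it better than $f^*$. Hence one model minimizes both terms, and there is no trade-off for $\lambda$ to settle.

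**Contributions.**

**1)** A short, complete proof of both parts of the perfect-match theorem (Suppl. A.1), for every $\lambda\ge0$ and without the hypothesis $P(X_a\mid O,D)<1$.

**2)** An account of the theorem's scope. The stronger reading that *every* minimizer equals $f^*$ on *unseen* domains is false, and we give the exact condition for it over unrestricted models. The main proof does not depend on this material.

## 2. Related Work

**Matching and consistency.** Penalizing variation within an object goes back to Heinze-Deml and Meinshausen (2021). The model, objective and theorem considered here are due to Mahajan et al. (2021), as is the observation that $X_C$ has zero penalty. Theirs is the only earlier argument for this theorem that we know. Yang et al. (2022) use the related idea that a consistency constraint shrinks a model class while retaining the true predictor.

**Optimality of invariant predictors.** The closest later results are those of Zhang et al. (2023, Theorems 2 and 3) and Gao et al. (2024, Theorem 1). They assume that a model is causally invariant and minimizes the source cross-entropy, and conclude that it is optimal in targets whose causal features are covered by the source. Wang et al. (2022) and Wang and Veitch (2022) study predictors constrained to be invariant under a sufficiently rich family of transformations. In these statements invariance is a hypothesis or a hard constraint, whereas the theorem here concerns a finite penalty on observed pairs.

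**Fully informative features.** Ahuja et al. (2021) call invariant features *fully informative* when the rest of the input adds nothing about the label. They show, in linear classification models, that empirical risk minimization then succeeds under support overlap and can fail without it; see also Salaudeen and Koyejo (2024). Our proof applies this property, together with the classical pointwise argument for Bayes optimality, to the matching objective. These ingredients are not new. Our contribution is to show that they suffice for the whole theorem.

## 3. Insufficiency of matching for identifying causal features

There are $m$ training domains, taken from a larger family. Domain $d$ has distribution $P_d$ and supplies the first $n_d$ terms of an i.i.d. sequence; put $n=\sum_d n_d$. Sequences from different domains may be dependent, as happens with data augmentation. Labels are one-hot vectors over finitely many classes, predictions are probability vectors, and the loss $l$ takes values in $[0,\infty]$. All maps are measurable.

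A *model* $(h,\Phi)$ consists of a representation $\Phi$ and a head $h$. Its classifier is $f=h\circ\Phi$. Define

$$L_d(f)=\sum_{i=1}^{n_d}l\big(y_i^{(d)},f(\mathbf x_i^{(d)})\big),\qquad M(\Phi)=\sum_{\Omega(j,k)=1;\ d\ne d'}\operatorname{dist}\big(\Phi(\mathbf x_j^{(d)}),\Phi(\mathbf x_k^{(d')})\big),$$

where $\Omega(j,k)=1$ marks pairs from the same object. We need only $\operatorname{dist}\ge0$ and $\operatorname{dist}(z,z)=0$. The perfect-match objective is

$$J_\lambda(h,\Phi)=\sum_{d=1}^m L_d(h\circ\Phi)+\lambda M(\Phi).\tag{1}$$

A natural first step in analyzing (1) would be to show that zero penalty forces $\Phi$ to be a function of the causal features. The next example shows why we avoid that step.

### 3.1. A counter-example

Let the object $O=(C,S)$ be uniform on $\{0,1\}\times\{-1,1\}$. The causal feature and the class both equal $C$. In domain $d$ the input is $(C,X_A)$, where $X_A=dSU$ and $U$ is an independent uniform variable on $(0,1]$. Thus the domain-dependent feature has no atoms given the object and the domain. Train on $d=1,2$, with squared loss and the head that predicts class 1 when its argument exceeds $1/2$ and class 0 otherwise. Consider

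$$\Phi_1(c,a)=c+\tfrac14\operatorname{sign}(a),\qquad \Phi_2(c,a)=\begin{cases}c,&|a|\le2,\\1-c,&|a|>2.\end{cases}$$

Both have zero loss and zero penalty on every training sample, so both minimize (1) for every $\lambda\ge0$. Neither is a function of $c$ alone. Moreover, $\Phi_2$ has accuracy 50% in the unseen domain $d=4$, where $\Phi(c,a)=c$ has accuracy 100%. Changing a predictor away from the training data in this way is a familiar device; compare Rosenfeld et al. (2021).

## 4. A Direct View of the Perfect-Match Theorem

### 4.1. Data-generating process

We use the SCM of Mahajan et al. (2021), writing $g_y$ for its labelling mechanism. The object $o$ has a law that may depend on the domain, and

$$\mathbf x_c=g_{xc}(o),\qquad \mathbf x_a=g_{xa}(d,o,\epsilon_{xa}),\qquad \mathbf x=g_x(\mathbf x_c,\mathbf x_a,\epsilon_x),\qquad y=g_y(\mathbf x_c,\epsilon_y).$$

The label noise $\epsilon_y$ has the same law in every domain. It is independent of $(O,\epsilon_{xa},\epsilon_x)$, and therefore of the input $X$.

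The original theorem treats $X_C$ as a representation of the input. We call this representation $\Phi^*$, so that $\Phi^*(X)=X_C$ in every domain. Its existence is presupposed by the first part of the original statement and is used in the original proof.

### 4.2. The optimal classifier

The risk in domain $d$ is $R_d(f)=\mathbb E_d\,l(Y,f(X))$. The *domain generalization loss* is the average of $R_d(f)$ over all domains, seen and unseen. Let

$$r(c,a)=\mathbb E\,l\big(g_y(c,\epsilon_y),a\big)$$

be the expected cost of predicting $a$ when the causal features equal $c$. It does not depend on the domain. The optimal head $h^*$ assigns to each $c$ a minimizer of $r(c,\cdot)$, and the true classifier is $f^*=h^*\circ\Phi^*$. As in the original theorem, this optimal model is taken to exist and to be available to the learner. We minimize over any class of models that contains $(h^*,\Phi^*)$.

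A loss is *P-admissible* (Miller et al., 1993) if, for every label distribution, the minimizer of the expected loss is the mean label. We read this as including uniqueness of the minimizer, as the original proof does. Squared loss and cross-entropy are examples. For such a loss, $h^*(c)=\mathbb E[Y\mid X_C=c]$ and

$$r(c,a)>r(c,h^*(c))\quad\text{whenever }a\ne h^*(c).\tag{2}$$

The uniform prediction then has finite loss on every label, because it is the unique minimizer for uniformly distributed labels.

### 4.3. One model minimizes every term

Call a model a *minimizer in the limit* if, against each fixed competitor, its objective (1) is almost surely no larger once all the $n_d$ are large enough. The proof of the following theorem is in Suppl. A.1.

**Theorem 1.** *Let the number $m$ of training domains be finite.*

1. *At every sample size, $M(\Phi^*)=0$. The classifier $f^*=h^*\circ\Phi^*$ minimizes the risk in every domain, seen or unseen, and hence minimizes the domain generalization loss.*

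2. *Let $l$ be P-admissible and let $\lambda\ge0$ be arbitrary. Then $(h^*,\Phi^*)$ is a minimizer in the limit, and every such minimizer has $h\circ\Phi=f^*$ almost surely in each training domain. Indeed, any model that violates this equality satisfies, almost surely as all $n_d\to\infty$,*

$$\liminf\ \frac{J_\lambda(h,\Phi)-J_\lambda(h^*,\Phi^*)}{\min_d n_d}>0.\tag{3}$$

This contains the theorem of Mahajan et al., whose second part is stated for some $\lambda$ and assumes $P(X_a\mid O,D)<1$ for each domain-dependent feature. Their proof divides the loss by $n$ and gives the domains positive weights $n_d/n$. The gap (3) survives this division whenever the weights stay bounded away from zero, so that form of the limit is covered too.

### 4.4. Past work: The constrained route

The original argument has three stages.

1. It uses the randomness of $X_a$ to argue that a representation with zero penalty depends only on $X_C$.
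2. It uses $Y\perp D\mid X_C$ to show that $f^*$ is best among functions of $X_C$.
3. It passes from the constraint to the penalty by a Lagrange multiplier.

Section 3.1 shows that the first stage needs further assumptions. The third also needs justification: $z=0$ minimizes $z$ subject to $z^2=0$, but minimizes $z+\lambda z^2$ for no finite $\lambda$.

We use the fact that the label noise is independent of the *input* as well as the domain. The comparison in the second stage then applies to all classifiers at no extra cost, and the first and third stages disappear.

## 5. Unseen Domains and Sample Minimizers

Theorem 1 provides a minimizer that is optimal in all domains. We now ask when the other minimizers share this property. Say that a variable $Z$ is *covered* in domain $t$ if every event $\{Z\in B\}$ that is null in all training domains is also null in $t$. Proofs for this section are in Suppl. A.2 and A.3.

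**Proposition 1.** *Let $l$ be P-admissible, let $\lambda\ge0$, and let $t$ be any domain.*

1. *If $X$ is covered in $t$, every minimizer in the limit agrees with $f^*$ almost surely in $t$. If all models are allowed and $h^*$ is not constant, the converse holds.*

2. *Let $Z$ be $X_C$ or $O$. Suppose a minimizer in the limit has $\Phi(X)=\psi(Z)$, with the same $\psi$ in $t$ and in the training domains. If $Z$ is covered in $t$, this minimizer agrees with $f^*$ almost surely in $t$.*

For $Z=X_C$, the second part is a version of the results of Zhang et al. (2023) and Gao et al. (2024).

Like the original argument, Theorem 1 compares fixed models as the data grow. Models refitted to each sample need a capacity restriction. In Section 3.1, the representation equal to $c$ on the sample and to $1-c$ elsewhere has zero objective, yet misclassifies almost every fresh input. The usual restriction suffices.

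**Proposition 2.** *Suppose that the training risks are finite on the model class and that, almost surely,*

$$\eta:=\max_{d\le m}\ \sup_{(h,\Phi)}\big|L_d(h\circ\Phi)/n_d-R_d(h\circ\Phi)\big|\to0.$$

*Let $\hat f$ be the classifier of a minimizer of (1) on the sample, for any $\lambda\ge0$. Then, almost surely,*

$$\sum_{d=1}^m\frac{n_d}{n}\big(R_d(\hat f)-R_d(f^*)\big)\to0.$$

## 6. Conclusion

The perfect-match theorem holds because the causal model minimizes the risk and the matching penalty together. With infinite data, the penalty does not change the predictions on the training domains. It selects among models that already predict optimally there. Whether this selection helps in a new domain depends on coverage and on the model class.

## Supplement A. Proofs

### A.1. Proof of Theorem 1

**Claim 1.** Matched inputs share $o$, so they share $\Phi^*(\mathbf x)=g_{xc}(o)$. Hence $M(\Phi^*)=0$.

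In every domain, $Y=g_y(\Phi^*(X),\epsilon_y)$ with $\epsilon_y$ independent of $X$. Integrating out $\epsilon_y$ gives, for every classifier $f$,

$$R_d(f)=\mathbb E_d\,r\big(\Phi^*(X),f(X)\big)\ \ge\ \mathbb E_d\,r\big(\Phi^*(X),f^*(X)\big)=R_d(f^*).\tag{4}$$

Averaging over $d$ proves the claim.

**Claim 2.** By (4) applied to the uniform prediction, $R_d(f^*)$ is finite. Fix a model $(h,\Phi)$ and let $f=h\circ\Phi$. Since $M(\Phi^*)=0$ and $\lambda M(\Phi)\ge0$,

$$J_\lambda(h,\Phi)-J_\lambda(h^*,\Phi^*)\ \ge\ \sum_{d=1}^m\big[L_d(f)-L_d(f^*)\big].\tag{5}$$

If $f=f^*$ almost surely in domain $d$, the $d$-th bracket is almost surely zero. Otherwise (2) makes (4) strict, and by the strong law of large numbers the bracket divided by $n_d$ tends almost surely to $R_d(f)-R_d(f^*)\in(0,\infty]$.

Thus every bracket is eventually nonnegative, so $(h^*,\Phi^*)$ is a minimizer in the limit. If the second case occurs in some training domain, its bracket gives (3), and $(h,\Phi)$ is not a minimizer. $\square$

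**Comment on Theorem 1.** When all the brackets vanish, the left side of (5) equals $\lambda M(\Phi)$, which is nondecreasing in the sample. So for every $\lambda>0$, the minimizers in the limit are exactly the models that agree with $f^*$ on the training domains and almost surely have zero penalty at every sample size. In particular, the penalty and the hard constraint $M(\Phi)=0$ give the same solutions.

### A.2. Proof of Proposition 1

Both sufficiency statements have the same proof; for the first, take $Z=X$ and $\psi=\Phi$. In each case $f^*(X)=F(Z)$ for a function $F$ that does not depend on the domain. The minimizer disagrees with $f^*$ on the event $\{Z\in B\}$, where $B=\{z:h(\psi(z))\ne F(z)\}$. This event is null in all training domains by Theorem 1, and hence null in $t$.

For the converse, suppose $\{X\in N\}$ is null in all training domains but not in $t$. Choose $c_0,c_1$ with $h^*(c_0)\ne h^*(c_1)$. Put $\Phi=\Phi^*$ outside $N$. For $\mathbf x\in N$, put $\Phi(\mathbf x)=c_0$ if $h^*(c_0)\ne f^*(\mathbf x)$, and $\Phi(\mathbf x)=c_1$ otherwise.

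Almost surely no training input lies in $N$, so $(h^*,\Phi)$ and $(h^*,\Phi^*)$ have the same objective at every sample size. Therefore $(h^*,\Phi)$ is a minimizer in the limit, and it disagrees with $f^*$ throughout $N$. $\square$

### A.3. Proof of Proposition 2

Inequality (5) holds for all models at once. At a sample minimizer its left side is at most zero, so $\sum_dL_d(\hat f)\le\sum_dL_d(f^*)$. Divide by $n$ and replace each $L_d/n_d$ by $R_d$, which changes each side by at most $\eta$. Together with (4), this gives

$$0\le\sum_{d=1}^m\frac{n_d}{n}\big(R_d(\hat f)-R_d(f^*)\big)\le2\eta\to0.\qquad\square$$
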